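# Sharp Limits of Rank-Based Necessary Conditions for Network Identifiability with Partial Excitation and Measurement

Claude

*Autonomous unpublished manuscript*

**Abstract.** A dynamic network with $m$ unknown modules is identifiable only if $m$ of its transfer functions from excited to measured vertices are algebraically independent. We determine how many independent transfer functions can be guaranteed by rank-based necessary conditions. If every vertex is excited or measured and the standard vertex-wise rank conditions hold, there are at least $(3-o(1))m^{2/3}$. Not even the constant $3$ is improved by adding any necessary condition that depends only on $m$ and on the generic ranks of the submatrices of the measured transfer matrix. A new polynomial-time condition, which also uses vertex degrees, raises the guarantee to $(2\sqrt2-o(1))m^{3/4}$, and this is optimal among conditions that use the same data. The guarantee remains $O(m^{3/4}\log^2m)$ if, in addition, the number of edges between any two vertex sets must not exceed the product of their vertex-disjoint path counts. The upper bounds come from pairs of networks with cycles that share the relevant data, exactly one of which is identifiable.

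## I. Introduction

A dynamic network describes signals that are coupled by transfer functions, called modules, along the edges of a known graph [1]. Before the modules are estimated, one needs to know whether the chosen excitations and measurements determine them. This property is called *identifiability*.

When all vertices are excited, or all are measured, identifiability has exact characterisations in terms of ranks and graphs [2]–[4]. Less is known when both excitation and measurement are partial. Every vertex must then be excited or measured [5]. Cheng, Shi, Lestas and Van den Hof [6] added a rank condition at each vertex and proposed a counting test. They detect dependent transfer functions through singular submatrices, discard them, and compare the number that remain with the number $m$ of modules. Circular networks are characterised in [6], [7], and sufficient conditions for acyclic networks appear in [8].

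Legat and Hendrickx characterised generic local identifiability by a Jacobian rank [9]. They also gave a path-based necessary condition for networks with exactly as many unknown modules as input–output pairs [10]. Algebraic dimension tests are studied in [11], and Hansson [12] showed that generic local identifiability does not imply generic identifiability. To our knowledge, it has not been determined how far from identifiable a network can be while passing the rank-based tests.

We measure this by the number $\delta\le m$ of algebraically independent transfer functions from excited to measured vertices. All modules are unknown, and identifiability requires $\delta=m$. Consider networks in which every vertex is excited or measured and the vertex-wise rank conditions of [6] hold. For these networks we prove the following as $m\to\infty$.

1. One has $\delta\ge(3-o(1))m^{2/3}$. This bound remains sharp after adding *any* necessary condition that uses only $m$ and the generic ranks of the submatrices of the measured transfer matrix. These are the data of the graph-based test in [6].
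2. A new necessary condition gives $\delta\ge(2\sqrt2-o(1))m^{3/4}$. It also uses vertex degrees, counted over the edges from unexcited to unmeasured vertices. No condition based on the same data improves this bound.
3. Adding exponentially many inequalities, which bound the number of edges between any two vertex sets by a product of path counts, still allows $\delta=O(m^{3/4}\log^2m)$.

The exponent $2/3$ can therefore be raised to $3/4$ by these means, and no further. The examples contain cycles, and parts of them are obtained by a probabilistic argument.

The construction draws on several earlier ideas. Valiant's superconcentrators [13] show that sparse graphs can have the largest possible path counts. Their internal vertices are neither inputs nor outputs, so they are not identifiable. We build a substitute without internal vertices, using random connections at many scales, as in [14], and the recursion of incomplete LU factorisation [15]. The block elimination that we use, and the term "return", are from [12].

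Section II fixes the model, and Section III recalls the known conditions and defines the classes of tests. Section IV proves the lower bounds and constructs the examples. Section V concludes.

*Notation:* We write $[n]=\{1,\dots,n\}$. The submatrix of $A$ with rows $X$ and columns $Y$ is $A_{X,Y}$, and $\mathbf e_i$ is a unit column vector. All implied constants are absolute.

## II. Preliminaries and Problem Setting

### A. Graph Theory

Let $\mathcal G=(\mathcal V,\mathcal E)$ be a simple directed graph with $m=|\mathcal E|$ edges. The in-neighbours and out-neighbours of $i$ form the sets $\mathcal N_i^-$ and $\mathcal N_i^+$. For $X,Y\subseteq\mathcal V$, let $e(X,Y)$ be the number of edges from $X$ to $Y$. Let $b_{X\to Y}$ be the largest number of vertex-disjoint paths from $X$ to $Y$, where paths of length zero are allowed.

### B. Dynamic Network Model

A *network* consists of $\mathcal G$, a set $\mathcal R$ of excited vertices and a set $\mathcal C$ of measured vertices. Omitting noise, its equations are
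$$w(t)=G(q)w(t)+Rr(t),\qquad y(t)=Cw(t),\tag{1}$$
where $R$ and $C$ select $\mathcal R$ and $\mathcal C$. Put $T=(I-G)^{-1}$. We adopt the assumptions of [6].

**Assumption 1.** The entries of $G$ and $T$ are proper stable elements of $\mathbb R(q)$, and $G_{ji}\ne0$ exactly when $(i,j)\in\mathcal E$.

**Definition 1.** A *model* is any $G$ satisfying Assumption 1. The network is *identifiable* if different models have different matrices $T_{\mathcal C,\mathcal R}$.

For generic statements we regard the modules as indeterminates, and write $\mathbb K$ for the field of real rational functions in them. By [16], [3],
$$\operatorname{Rank}_{\mathbb K}T_{Y,X}=b_{X\to Y}\qquad(X,Y\subseteq\mathcal V).\tag{2}$$

**Definition 2.** The number $\delta$ is the largest number of entries of $T_{\mathcal C,\mathcal R}$ that are algebraically independent over $\mathbb R$, as elements of $\mathbb K$.

Define the rows $\phi_i=T_{i,\mathcal R}$ and the columns $\psi_j=T_{\mathcal C,j}$. The derivative of $T_{\mathcal C,\mathcal R}$ with respect to $G_{ji}$ is $\psi_j\phi_i$. The next lemma is essentially contained in [9].

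**Lemma 1.** *The space $\mathcal D=\operatorname{span}_{\mathbb K}\{\psi_j\phi_i:(i,j)\in\mathcal E\}$ has dimension $\delta$. An identifiable network has $\delta=m$.*

*Proof.* The first statement is the Jacobian criterion for algebraic independence. Small nonzero constants are admissible modules, and the Jacobian has rank $\delta$ on a nonempty open set of such models. If $\delta<m$, the constant rank theorem gives a curve of models with the same $T_{\mathcal C,\mathcal R}$. ∎

## III. Existing Necessary Conditions

**Proposition 1** ([5], [6, Proposition 1]). *An identifiable network satisfies $\mathcal R\cup\mathcal C=\mathcal V$ and, for every vertex $i$ and every model,*
$$\operatorname{Rank}T_{\mathcal N_i^-,\mathcal R}=|\mathcal N_i^-|,\qquad \operatorname{Rank}T_{\mathcal C,\mathcal N_i^+}=|\mathcal N_i^+|.\tag{3}$$

We call these the *basic conditions*. The ranks in (3) are over $\mathbb R(q)$, and (3) implies the same equalities over $\mathbb K$.

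**Example 1.** Take the paths $1\to2\to4\to6$ and $1\to3\to5\to6$, with $\mathcal R=\{1,4,5\}$ and $\mathcal C=\{2,3,6\}$. The basic conditions hold. However, $G_{42}$ and $G_{53}$ affect only the entry
$$T_{61}=G_{64}G_{42}G_{21}+G_{65}G_{53}G_{31},$$
so $\delta=5<m$. Here the defect is exposed by the zero entries of $T_{\mathcal C,\mathcal R}$. The examples below have many parallel paths of this kind, but conceal them from all ranks of $T_{\mathcal C,\mathcal R}$.

**Definition 3.** Two networks are *rank twins* if they have the same $\mathcal V,\mathcal R,\mathcal C,m$ and the same $b_{X\to Y}$ for all $X\subseteq\mathcal R$ and $Y\subseteq\mathcal C$. A *test* is a property that every identifiable network has. A *rank test* is a test that gives the same answer on rank twins.

No restriction is placed on running time. The edge-removal procedure of [6, Algorithm 2 and Corollary 3] uses only the data shared by rank twins, as does the criterion for circular networks in [6, Theorem 2].

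**Remark 1.** The removal rule in the arXiv version of [6] needs a correction to be a test. The forest with edges $(1,3),(2,3),(3,4),(5,6)$, $\mathcal R=\{1,2,5\}$ and $\mathcal C=\{3,4,6\}$ is identifiable. Of its five nonzero transfer functions, the rule removes one at size $2$ and another at size $3$, leaving $3<m$. Definition 3 covers every valid correction or strengthening that uses the same data.

The product form of the Jacobian in [9] also gives conditions that depend on the positions of the edges.

**Lemma 2.** *If $\delta=m$, then the following* product inequalities *hold:*
$$e(X,Y)\le b_{\mathcal R\to X}\,b_{Y\to\mathcal C}\qquad(X,Y\subseteq\mathcal V).\tag{4}$$

*Proof.* By (2), the matrices $\psi_j\phi_i$ with $i\in X$ and $j\in Y$ span a space of dimension $b_{\mathcal R\to X}b_{Y\to\mathcal C}$. Those that belong to edges are independent by Lemma 1. ∎

## IV. Main Results

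We first derive a new condition and two lower bounds on $\delta$. A single construction then supplies all the examples.

### A. A Degree-Based Condition and Lower Bounds

A *return edge* goes from $\mathcal C\setminus\mathcal R$ to $\mathcal R\setminus\mathcal C$. Let $f$ be the number of return edges, $u_i$ the number leaving $i$, and $v_i$ the number entering $i$.

**Definition 4.** Rank twins are *degree twins* if $|\mathcal N_i^-|$, $|\mathcal N_i^+|$, $u_i$ and $v_i$ agree at every vertex $i$. A *degree test* is a test that gives the same answer on degree twins.

For integers $\tau\ge1$, put $X_\tau=\{i:u_i\ge\tau\}$ and $Y_\tau=\{j:v_j\ge\tau\}$, and define
$$\rho^+=\sum_{\tau\ge1}b_{\mathcal R\to X_\tau},\qquad \rho^-=\sum_{\tau\ge1}b_{Y_\tau\to\mathcal C},\qquad f_\tau=\sum_{i\in X_\tau}u_i+\sum_{j\in Y_\tau}v_j-f.$$
Every edge from $X_\tau$ to $Y_\tau$ is a return edge, and inclusion–exclusion gives $e(X_\tau,Y_\tau)\ge f_\tau$.

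**Proposition 2.** *The product inequalities imply*
$$f_\tau^3\le|X_\tau|\,|Y_\tau|\,\rho^+\rho^-\qquad\text{for all }\tau\ge1.\tag{5}$$
*Hence (5) is a degree test. It can be checked with $O(|\mathcal V|)$ maximum-flow computations.*

*Proof.* Summing (4) over all pairs of thresholds gives
$$\sum_{\text{return edges }(i,j)}u_iv_j=\sum_{\sigma,\sigma'\ge1}e(X_\sigma,Y_{\sigma'})\le\rho^+\rho^-.$$
Over the edges from $X_\tau$ to $Y_\tau$, we have $\sum1/u_i\le|X_\tau|$ and $\sum1/v_j\le|Y_\tau|$. Hölder's inequality, with all sums over these edges, yields
$$e(X_\tau,Y_\tau)^3\le\Big(\sum u_iv_j\Big)\Big(\sum\frac1{u_i}\Big)\Big(\sum\frac1{v_j}\Big)\le\rho^+\rho^-|X_\tau||Y_\tau|.$$
(This step is a form of the three-edge walk inequality of [17].) Necessity follows from Lemmas 1 and 2. All quantities in (5) are shared by degree twins, and $X_\tau,Y_\tau$ are empty for $\tau\ge|\mathcal V|$. ∎

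The next lemma finds three independent contributions to $\delta$: the return edges, the scalings of their tails, and the scalings of their heads.

**Lemma 3.** *Under the basic conditions, for every $\tau\ge1$,*
$$f_\tau\ge m-2\tau\delta,\tag{6}$$
$$(1+2/\tau)\,\delta\ge|X_\tau|+|Y_\tau|+\max\{\rho^+,\rho^-\}.\tag{7}$$

*Proof.* Call $Y$ independent if the columns $\psi_j$, $j\in Y$, are independent over $\mathbb K$. In that case the derivatives $\psi_j\phi_i$ of all edges entering $Y$ are independent. Indeed, a relation among them splits into one relation among $\{\phi_i:i\in\mathcal N_j^-\}$ for each $j$, and these are trivial by (3). The analogous statement holds for edges leaving a set with independent rows.

The set $\mathcal C$ is independent, because $T_{\mathcal C,\mathcal C}=I$ at $G=0$. So at most $\delta$ edges have their head in $\mathcal C$. Likewise, at most $\delta$ edges have their tail in $\mathcal R$, and therefore $f\ge m-2\delta$.

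A vertex $i\in X_1$ has an out-neighbour, so $\phi_i\ne0$ by (3). Since $i$ is not excited, it has an incoming edge. Thus $|X_1|\le\delta$, and similarly $|Y_1|\le\delta$. Now (6) follows from $f_\tau\ge f-(\tau-1)(|X_1|+|Y_1|)$.

Let $\mathcal D_0$ be the span of the derivatives of the return edges. For independent $Y$, (2) gives
$$\sum_{j\in Y}v_j=\sum_{\sigma\ge1}|Y\cap Y_\sigma|\le\rho^-.\tag{8}$$
Equality is attained by successively extending a basis of the columns of $Y_{\sigma+1}$ to one of $Y_\sigma$. Hence $\dim\mathcal D_0\ge\rho^-$, and symmetrically $\dim\mathcal D_0\ge\rho^+$.

For $i\in\mathcal C\setminus\mathcal R$, the identities $T=I+TG=I+GT$ give $\psi_i=\mathbf e_i+\sum_jG_{ji}\psi_j$ and $\phi_i=\sum_kG_{ik}\phi_k$. Consequently
$$\mathbf e_i\phi_i=\sum_kG_{ik}\psi_i\phi_k-\sum_jG_{ji}\psi_j\phi_i\in\mathcal D.$$
In the same way, $\psi_j\mathbf e_j^\top\in\mathcal D$ for $j\in\mathcal R\setminus\mathcal C$.

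Let $X'\subseteq X_\tau$ index a basis of the rows of $X_\tau$, and let $Y'\subseteq Y_\tau$ index a basis of the columns of $Y_\tau$. Suppose that
$$\sum_{i\in X_\tau\setminus X'}\alpha_i\mathbf e_i\phi_i+\sum_{j\in Y_\tau\setminus Y'}\beta_j\psi_j\mathbf e_j^\top\in\mathcal D_0.$$
For $i\in X_\tau\setminus X'$ there is a row vector $z$, supported on $X'\cup\{i\}$, with $z_i=1$ and $zT_{\mathcal C,\mathcal R}=0$. It annihilates every $\psi_j$ with $j\in\mathcal R$, and hence the second sum and $\mathcal D_0$. Thus $\alpha_i\phi_i=0$, so $\alpha_i=0$. Symmetrically, every $\beta_j$ is zero. We obtain
$$\delta\ge\dim\mathcal D_0+|X_\tau|-|X'|+|Y_\tau|-|Y'|.$$
Finally, $\tau|X'|\le\rho^+\le\delta$ and $\tau|Y'|\le\rho^-\le\delta$, which proves (7). ∎

**Theorem 1.** *Consider a network that satisfies the basic conditions.*

1. *It has $\delta\ge(3-O(m^{-1/8}))\,m^{2/3}$.*
2. *If it also satisfies (5), then $\delta\ge(2\sqrt2-O(m^{-1/8}))\,m^{3/4}$.*

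*Proof.* We may assume that $m$ is large and $\delta\le3m^{3/4}$. Take $\tau=\lceil m^{1/8}\rceil$. By (6), $f_\tau\ge m-O(m^{7/8})>0$.

For $i\in X_\tau$, the set $\mathcal N_i^+\cap Y_\tau$ is independent by (3). Apply (8) to this set, sum over $i$, and use the Cauchy–Schwarz inequality:
$$|X_\tau|\rho^-\ge\sum_{j\in Y_\tau}e(X_\tau,\{j\})^2\ge f_\tau^2/|Y_\tau|.$$
By the inequality of arithmetic and geometric means, the right side of (7) is at least $3f_\tau^{2/3}$. This proves 1).

Under (5), the same right side is at least
$$|X_\tau|+|Y_\tau|+\frac{\rho^+}2+\frac{\rho^-}2\ge4\Big(\frac{f_\tau^3}4\Big)^{1/4}=2\sqrt2\,f_\tau^{3/4},$$
which proves 2). ∎

### B. A Sparse Network Without Vanishing Minors

The examples share a sparse core whose path counts are already as large as possible. We begin with its sparsity pattern. For a set $\Lambda$ of off-diagonal matrix positions, define
$$\Gamma_1(X)=X\cup\{l:(i,l)\in\Lambda\text{ for some }i\in X,\ i>l\},$$
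$$\Gamma_2(Y)=Y\cup\{l:(l,j)\in\Lambda\text{ for some }j\in Y,\ j>l\}.$$

**Lemma 4.** *Let $a$ be a sufficiently large integer, $g=34a$ and $h=32a$. There are disjoint sets $\Lambda,\Phi$ of off-diagonal positions in $[g]^2$, with $|\Lambda|+|\Phi|=O(a\log^2a)$, such that:*

1. *every $(i,j)\in\Lambda\cup\Phi$ has $\min\{i,j\}\le h$, and $(1,2),(2,1)\in\Phi$;*
2. *whenever $X,Y\subseteq[g]$ and $|X|=|Y|=k\ge1$, either $\Phi$ meets $X\times Y$ or $|\Gamma_1(X)\cap\Gamma_2(Y)|\ge k$.*

*Proof.* Put $\omega=8\lceil25\ln g\rceil\le h$ and $\pi_l=\min\{1/2,\omega/(2l)\}$. Place all off-diagonal positions of $[\omega]^2$ in $\Phi$. Treat the other off-diagonal positions with $l=\min\{i,j\}\le h$ independently. Each goes into $\Lambda$ with probability $\pi_l$, into $\Phi$ with probability $\pi_l$, and otherwise into neither.

Property 1) holds. The expected total size is at most $\omega^2+2g\omega(1+\ln g)$, so the size is at most twice this with probability at least $1/2$.

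*Small sets.* For $i,j>\omega$, the number of $l\le\omega$ with $(i,l),(l,j)\in\Lambda$ is binomial with parameters $\omega$ and $1/4$. By the Chernoff bound, it is below $\omega/8$ with probability at most $\exp(-\omega/32)\le g^{-6}$. So, except with probability at most $g^{-4}$, it is at least $\omega/8$ for all such $i,j$.

Assume this event, let $k\le\omega/8$, and suppose that $\Phi$ misses $X\times Y$.

- If both sets contain an element above $\omega$, then 2) follows from the event.
- If $X\subseteq[\omega]$ and some $j\in Y$ exceeds $\omega$, then each $(i,j)$ with $i\in X$ lies in $\Lambda$, because $\pi_i=1/2$. Hence $X\subseteq\Gamma_1(X)\cap\Gamma_2(Y)$. The opposite case is symmetric.
- If both sets lie in $[\omega]$, then $X\times Y$ has no off-diagonal position. So $X=Y$ is a singleton, and 2) holds.

*Large sets.* Fix $X,Y$ of size $k>\omega/8$, and put $K=\min\{8k,h\}\ge\omega$. For $l\le K$ we have $\pi_l\ge\omega/(16k)$.

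Suppose that one of the sets has at least $k/2$ elements in $[K]$. Then $X\times Y$ has at least $k(k-1)/2\ge k^2/4$ off-diagonal positions with smaller index at most $K$. The probability that $\Phi$ misses them all is at most $\exp(-\omega k/64)\le g^{-3k}$.

Otherwise both sets have more than $k/2$ elements above $K$. This forces $K=8k$, since $8k>h$ would give $k/2>2a=g-h$. Call $l\le8k$ good if $(i,l),(l,j)\in\Lambda$ for some $i\in X$ and $j\in Y$ above $K$. These events are independent for different $l$, and each fails with probability at most $2\exp(-\omega/32)\le2g^{-6}$. The probability of fewer than $k$ good indices is thus at most $2^{8k}(2g^{-6})^{7k}\le g^{-3k}$.

There are at most $g^{2k}$ pairs $X,Y$ of size $k$. The total probability of any failure is at most $1/2+g^{-4}+\sum_{k\ge1}g^{-k}<1$. ∎

The *core* has excited vertices $\mathcal S=\{s_1,\dots,s_g\}$ and measured vertices $\mathcal P=\{p_1,\dots,p_g\}$. Its $O(a\log^2a)$ edges are:

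- $s_l\to p_l$ for every $l$;
- $s_j\to s_i$ for $(i,j)\in\Lambda$ with $i>j$;
- $p_j\to p_i$ for $(i,j)\in\Lambda$ with $i<j$;
- $p_j\to s_i$ for $(i,j)\in\Phi$.

Their modules form, respectively, a diagonal matrix $D$, a strictly lower triangular matrix $A$, a strictly upper triangular matrix $B$, and a matrix $F$.

**Lemma 5.** *In the core, any $k$ vertices of $\mathcal S$ are joined to any $k$ vertices of $\mathcal P$ by $k$ vertex-disjoint paths. The core is strongly connected.*

*Proof.* Substituting $w_{\mathcal S}=D^{-1}(I-B)w_{\mathcal P}$ in (1), as in [12, Lemma 1], gives $T_{\mathcal P,\mathcal S}=N_0^{-1}$, where
$$N_0=(I-A)D^{-1}(I-B)-F.$$

Form an auxiliary graph with input, middle and output copies of $[g]$. Join input $j$ to the middle vertices in $\Gamma_2(\{j\})$, and join the middle vertices in $\Gamma_1(\{i\})$ to output $i$. Also join input $j$ directly to output $i$ for $(i,j)\in\Phi$.

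Suppose that fewer than $k$ vertices, $z$ of them in the middle, separate $k$ inputs from $k$ outputs. At least $z+1$ of these inputs and $z+1$ of these outputs lie outside the separator. They have no direct edge and at most $z$ common middle neighbours, contrary to Lemma 4. By Menger's theorem and (2), every minor of the auxiliary input–output matrix is nonzero.

That matrix is a product of a lower and an upper triangular matrix, plus a matrix supported on $\Phi$. Factoring out the two diagonals puts it in the form $N_0$. So every minor of $N_0$ is nonzero over $\mathbb K$. The same holds for $N_0^{-1}$ by Jacobi's complementary minor identity, and (2) gives the paths.

Apply Lemma 4 to $\{1\}\times\{j\}$ and $\{j\}\times\{1\}$, for $j>1$. It shows that $p_j$ has an edge to $s_1$ or $p_1$, and that $s_j$ has an edge from $p_1$ or $s_1$. The edges $p_1\to s_2$ and $p_2\to s_1$ are present. Since every vertex of $\mathcal S$ reaches every vertex of $\mathcal P$, strong connectivity follows. ∎

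### C. Networks with Equal Path Counts

We now extend the core. Call the elements of $[a]$ *ports*. Choose a finite set $\mathcal L$ of labels, and a nonempty set $\Pi(x)$ of ports for each $x\in\mathcal L$. For each label $x$, add:

- a measured vertex with edges from $p_{h+c}$, for $c\in\Pi(x)$;
- an excited vertex with edges to $s_{h+a+c}$, for $c\in\Pi(x)$.

These vertices form two copies $\mathcal U$ and $\mathcal W$ of $\mathcal L$, and we set $\mathcal C=\mathcal P\cup\mathcal U$ and $\mathcal R=\mathcal S\cup\mathcal W$. The edges introduced so far are the *base edges*. Their number is
$$m_0=2\sum_{x\in\mathcal L}|\Pi(x)|+O(a\log^2a).\tag{9}$$

Finally, add some edges from $\mathcal U$ to $\mathcal W$, called *bridges*. A bridge $x\to y$ *covers* the port pairs in $\Pi(x)\times\Pi(y)$. Let $\kappa$ be the total number of covered pairs. For a set $X$ of labels, let $\mu(X)$ be the largest number of labels $x\in X$ that can be matched to distinct ports in their sets $\Pi(x)$.

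**Lemma 6.** *These networks have the following properties.*

1. *For $X\subseteq\mathcal R$ and $Y\subseteq\mathcal C$, the number $b_{X\to Y}$ does not depend on the bridges.*
2. *$\delta\le m_0+\kappa$.*
3. *If each bridge covers a pair that no other bridge covers, the network is identifiable.*
4. *If each bridge covers a pair that no other bridge with the same head or tail covers, the basic conditions hold.*
5. *If $e(X,Y)\le\mu(X)\mu(Y)$ for all $X\subseteq\mathcal U$ and $Y\subseteq\mathcal W$, all product inequalities hold.*

*Proof.* 1) For $X\subseteq\mathcal R$, let $\mu(X)$ be the largest number of its vertices that can be assigned to distinct vertices of $\mathcal S$. Here a vertex of $\mathcal S$ is assigned to itself, and a vertex of $\mathcal W$ to an out-neighbour. Define $\mu(Y)$ for $Y\subseteq\mathcal C$ symmetrically. This extends the earlier definition.

A path from $X$ to $Y$ has its first or second vertex in $\mathcal S$, and its last or penultimate vertex in $\mathcal P$. Conversely, Lemma 5 joins any two assignments of equal size inside the core. Hence
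$$b_{X\to Y}=\min\{\mu(X),\mu(Y)\}.\tag{10}$$

2) Put $H=G_{\mathcal S,\mathcal W}G_{\mathcal W,\mathcal U}G_{\mathcal U,\mathcal P}$ and $N=N_0-H$. Whenever $D$ and $I-G$ are invertible, elimination in (1) gives $Nw_{\mathcal P}=r_{\mathcal S}+G_{\mathcal S,\mathcal W}r_{\mathcal W}$. So $N$ is invertible, and
$$T_{\mathcal C,\mathcal R}=\begin{bmatrix}I\\ G_{\mathcal U,\mathcal P}\end{bmatrix}N^{-1}\begin{bmatrix}I&G_{\mathcal S,\mathcal W}\end{bmatrix}.\tag{11}$$
This is a rational function of the $m_0$ base modules and the $\kappa$ possibly nonzero entries of $H$.

3) We first recover $H$ and all base modules from $T_{\mathcal C,\mathcal R}$. The recovery requires only that $D$ and $I-G$ be invertible, and it allows an arbitrary block $G_{\mathcal W,\mathcal U}$. By (11),
$$N=T_{\mathcal P,\mathcal S}^{-1},\qquad G_{\mathcal U,\mathcal P}=T_{\mathcal U,\mathcal S}N,\qquad G_{\mathcal S,\mathcal W}=NT_{\mathcal P,\mathcal W}.$$
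The support of $H$ is off the diagonal and has both indices above $h$. Thus $F$ and $H$ have disjoint supports, and both vanish on $\Lambda$ and on the diagonal. At a position $(i,j)$ in $\Lambda$ or on the diagonal, with $l=\min\{i,j\}$, we therefore have
$$N_{ij}-\sum_{k<l}\frac{A_{ik}B_{kj}}{D_{kk}}=\begin{cases}1/D_{ll},&i=j,\\-A_{il}/D_{ll},&i>j,\\-B_{lj}/D_{ll},&i<j.\end{cases}$$
Induction on $l$ determines $D$, $A$ and $B$. Then $F+H$ is known, and so are $F$ and $H$.

If a pair is covered by only one bridge, its entry in $H$ is the module of that bridge times two known nonzero modules. This proves 3).

4) Clearly $\mathcal R\cup\mathcal C=\mathcal V$. Suppose that some model has $\lambda T_{\mathcal V,\mathcal R}=0$ for a nonzero row vector $\lambda$ supported on $\mathcal N_j^-$. Put $G'=G+\varepsilon\mathbf e_j\lambda$. For all but finitely many real $\varepsilon\ne0$, the modules remain nonzero and $I-G'$ is invertible.

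Since $(I-G')T_{\mathcal V,\mathcal R}=(I-G)T_{\mathcal V,\mathcal R}$, both matrices give the same $T_{\mathcal C,\mathcal R}$. By the recovery above, they have the same base modules and the same $H$. Thus only bridges into $j$ have changed. But a changed bridge changes $H$ at the pair provided by the hypothesis, a contradiction. The column condition in (3) follows symmetrically.

5) Differentiate the rational formulas that recover the base modules. Their denominators are nonzero whenever $D$ and $I-G$ are invertible. By the chain rule, we obtain a $\mathbb K$-linear map that sends the matrices $\psi_j\phi_i$ of the base edges to distinct unit vectors. It sends $\psi_j\phi_i$ to zero for every $i\in\mathcal U$ and $j\in\mathcal W$, because the recovery allows any $G_{\mathcal W,\mathcal U}$.

For $X,Y\subseteq\mathcal V$, restrict this map to $\operatorname{span}\{\psi_j\phi_i:i\in X,\ j\in Y\}$, which has dimension $b_{\mathcal R\to X}b_{Y\to\mathcal C}$. Its rank is at least the number of base edges from $X$ to $Y$. By (2) and (10), its nullity is at least $\mu(X\cap\mathcal U)\mu(Y\cap\mathcal W)$, and hence at least the number of bridges from $X$ to $Y$. Adding rank and nullity gives (4). ∎

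It remains to place the bridges in two ways. One spreads them over distinct port pairs, and the other concentrates them on few pairs.

**Theorem 2.** *In each of the following cases there are pairs of networks, with $m\to\infty$, such that the first network is identifiable and the second satisfies the basic conditions.*

1. *The networks are rank twins, and the second has $\delta\le(3+o(1))m^{2/3}$.*
2. *The networks are strongly connected degree twins, and the second has $\delta\le(2\sqrt2+o(1))m^{3/4}$.*

*Proof.* 1) Let $a=n^3$ with $n$ large. Use labels $(\alpha,x)\in[n^2]^2$ with the single port $x$, and further labels $y\in[n^3]$ with the single port $y$. By (9), $m_0=(2+o(1))n^4$.

The first network has all bridges $y\to y'$. They cover distinct pairs, so it is identifiable. The second has all bridges $(\alpha,x)\to(\alpha,x')$. It satisfies the hypothesis of Lemma 6(4) and has $\kappa=n^4$.

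Both networks have $n^6$ bridges, so they are rank twins with $m=(1+o(1))n^6$. The second has $\delta\le(3+o(1))n^4$.

2) Let $a=2n^2$, and identify the ports with $[n]\times[2n]$. Use labels $(\beta,\gamma,x)\in[n]\times[n]\times[2n]$ with the single port $(\beta,x)$. Then $m_0=(4+o(1))n^3$. For all $\beta,\gamma,x,x'$, take the bridges
$$(\beta,\gamma,x)\to(\gamma,\beta,x')\quad\text{in the first network},$$
$$(\beta,\gamma,x)\to(\beta,\gamma,x')\quad\text{in the second network}.$$
All bridges are return edges, and every vertex of $\mathcal U\cup\mathcal W$ meets $2n$ of them in either network. By Lemmas 5 and 6(1), the networks are strongly connected degree twins, with $m=(4+o(1))n^4$.

In the first network, the covered pair $((\beta,x),(\gamma,x'))$ determines the bridge, so Lemma 6(3) applies. In the second, the covered pair is $((\beta,x),(\beta,x'))$, so Lemma 6(4) applies and $\kappa=4n^3$. Hence $\delta\le(8+o(1))n^3=(2\sqrt2+o(1))m^{3/4}$. ∎

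A test accepts the identifiable twin. If it cannot distinguish the twins, it accepts the other as well. Theorems 1 and 2 thus give the exact limits.

**Corollary 1.** *Fix a test, and take lower limits as $m\to\infty$ over all networks that pass it and satisfy the basic conditions.*

1. *For every rank test, $\liminf\delta/m^{2/3}=3$.*
2. *For every degree test, $\liminf\delta/m^{3/4}\le2\sqrt2$. The test (5) attains equality.*

### D. Networks Satisfying All Product Inequalities

The product inequalities use information that degree twins need not share. To satisfy them as well, we give each label ports at many scales. Every set of labels then has a large path count, while few port pairs are covered.

**Theorem 3.** *There are strongly connected degree twins, with $m\to\infty$, such that the first is identifiable, while the second satisfies the basic conditions and all product inequalities and has*
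$$\delta=O(m^{3/4}\log^2m).$$

*Proof.* Let $d=2^n$ with $n$ large, and put $t=5n+4$. The labels are the triples $(\beta,\gamma,x)\in[d]^3$. The $d$ labels with a given $(\beta,\gamma)$ form a *cluster*.

*Ports.* For each level $\ell=0,\dots,n$, divide every cluster into blocks of size $2^\ell$. Put $k_\ell=2^{\ell+1}d$ and reserve $2k_\ell$ ports for this level. Give each block at most $t$ of these ports, so that any $k\le k_\ell$ blocks together have at least $k$ ports.

Such a choice exists by Pinsker's argument [18]. Let each block draw $t$ ports independently and uniformly. There are at most $d^3$ blocks and $4d^2$ ports. The probability that some $k$ blocks have all their draws in some set of $k$ ports is therefore at most
$$d^{3k}(4d^2)^k2^{-tk}=4^{-k},$$
and these probabilities sum to less than one.

Add to level $0$ a port named $x$ for each $x\in[d]$, and add to level $n$ a port named $(\beta,\gamma)$ for each cluster. The label $(\beta,\gamma,x)$ receives the ports of all blocks containing it, together with the named ports $x$ and $(\beta,\gamma)$.

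Level $\ell$ now has at most $5\cdot2^\ell d$ ports, and a cluster uses at most $(t+1)d/2^\ell$ of them. We may take $a=10d^2$, and (9) gives $m_0=O(n^2d^3)$.

*Bridges.* For all values of the indices, take
$$(\beta,\gamma,x)\to(x,\gamma',\beta)\quad\text{in the first network},$$
$$(\beta,\gamma,x)\to(\beta,\gamma,x')\quad\text{in the second network}.$$
Every vertex of $\mathcal U\cup\mathcal W$ meets $d$ bridges in either network. So the networks are strongly connected degree twins, with $m=(1+o(1))d^4$.

In the first network, the pair of named ports $((\beta,\gamma),(x,\gamma'))$ is covered by exactly one bridge, so Lemma 6(3) applies. In the second, the pair of named ports $(x,x')$ verifies the hypothesis of Lemma 6(4).

*Covered pairs.* In the second network, bridges join the two copies of the same cluster, and there are $d^2$ clusters. The number of covered pairs with levels $\ell,\ell'$ is therefore at most
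$$\min\big\{25d^2\,2^{\ell+\ell'},\ (t+1)^2d^4\,2^{-\ell-\ell'}\big\}.$$
The geometric mean of the two expressions is $5(t+1)d^3$. For fixed $\ell$, the sum over $\ell'$ splits into two geometric series and is at most $20(t+1)d^3$. Thus $\kappa=O(n^2d^3)$, and Lemma 6(2) gives the bound on $\delta$.

*Product inequalities.* Put $\eta(k)=\sqrt{k\min\{k,d\}}$. We claim that any $k$ labels together have at least $\eta(k)$ ports. For $k\le d$, level $0$ supplies them. For $d<k\le d^3$, choose $\ell\in\{0,\dots,n\}$ with $2^\ell\le\sqrt{k/d}<2^{\ell+1}$. The labels meet at least $k/2^\ell\ge\sqrt{kd}$ blocks of this level, and $k_\ell>\sqrt{kd}$. This proves the claim.

Since $\eta(k+1)\le\eta(k)+1$, the deficiency form of Hall's theorem yields
$$\mu(X)\ge\min_{X'\subseteq X}\big(\eta(|X'|)+|X\setminus X'|\big)\ge\eta(|X|).$$
For $X\subseteq\mathcal U$ and $Y\subseteq\mathcal W$, the number $e(X,Y)$ is at most both $|X|\min\{|Y|,d\}$ and $|Y|\min\{|X|,d\}$. Taking the geometric mean gives
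$$e(X,Y)\le\eta(|X|)\,\eta(|Y|)\le\mu(X)\mu(Y).$$
Lemma 6(5) completes the proof. ∎

By Proposition 2 and Theorem 1, the bound in Theorem 3 is optimal up to a factor $O(\log^2m)$.

**Remark 2.** Algorithm 1 of [6] inspects matrices in which selected entries have been replaced by zeros, so Definition 3 does not directly cover it. Nevertheless, with generic ranks, it has an accepting run on each of our examples. By (10), the block $T_{\mathcal P,\mathcal S}$ has no vanishing minor. A singular submatrix of full structural rank therefore has a nonzero entry outside that block. Always removing such an entry leaves at least $g^2\ge m$ entries for large $n$.

## V. Conclusion

For networks that satisfy the basic conditions, the guaranteed number of independent transfer functions is asymptotically $3m^{2/3}$, whatever rank test is added. The best guarantee from a degree test is $2\sqrt2\,m^{3/4}$, and the polynomial-time condition (5) attains it. Adding all product inequalities improves this by at most a factor $O(\log^2m)$.

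These results do not exclude a graph-theoretical characterisation that uses other information, and they do not limit the Jacobian test of [9], which computes $\delta$ itself. It remains open whether the logarithmic factor in Theorem 3 is needed, and whether the twins can be made acyclic.
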